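\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bC{\mathbb C}
\def\bN{\mathbb N}
\def\cH{\mathcal H}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\im{\operatorname{Im}}

\begin{document}

\title{\bf Critical Diameters for the Inclusion of Reproducing Kernel Hilbert Spaces on Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Zhao tabulated the inclusions among the reproducing kernel Hilbert spaces of six translation invariant kernels on $\bR^d$. We determine the table on every convex domain, bounded or not, and correct one of its entries. We also compare an arbitrary continuous translation invariant kernel with an arbitrary scale mixture of Gaussians. If the logarithmic integral of the spectral density of the mixture diverges, the inclusion and its norm do not depend on the domain. If it converges, the inclusion on a bounded convex domain is governed by a critical chord length in each direction, for which we give an explicit formula. For two radial kernels this is a critical diameter, and every positive number occurs as one.
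\end{abstract}

\section{Introduction}

A kernel method looks for its answer in a reproducing kernel Hilbert space (RKHS), and its error analysis usually assumes that the unknown function belongs to that space \cite{SS,Wendland}. To carry this assumption from a kernel $K$ to a kernel $G$, one needs the inclusion $\cH_K\subseteq\cH_G$. By a theorem of Aronszajn \cite{Aronszajn}, it holds exactly when $\lambda G-K$ is positive semi-definite for some $\lambda$. For translation invariant kernels on $\bR^d$, Zhang and Zhao \cite{ZZ} reduced this to the inequality $\mu\le\lambda\nu$ between the spectral measures. Their main theorem is the resulting table of inclusions for the B-spline, Gaussian, inverse multiquadric, ANOVA and two exponential kernels.

In most applications the inputs range over a proper subset of $\bR^d$. There the inequality $\mu\le\lambda\nu$ remains sufficient, but it need not be necessary, so the negative entries of the table no longer apply. It is classical that on a bounded set only the high frequencies matter when the spectral densities are regular enough, for instance comparable to a power of $1+|\xi|$ \cite{IR,Stein}. In that example the spaces are Sobolev spaces \cite{Wendland}; see \cite{EPB} for a large parametric family of kernels. Abstract comparison criteria for locally defined positive definite functions appear in \cite{JPT}. Karvonen \cite{Karvonen} related the decay of the spectral density to the presence of bump functions in the RKHS, and of polynomials in its restriction to a bounded set. In harmonic analysis the question becomes one about embeddings of weighted Paley-Wiener spaces. The unweighted case is treated in \cite{Lin}, and a class of weights on the line in \cite{LS}. A critical length is also familiar from the type problem \cite{BS}, which concerns the completeness of exponentials for a single measure.

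The purpose of this paper is to extend the theorem of Zhang and Zhao in both the kernels and the domain. First, let $K$ be any continuous translation invariant kernel, and let $G$ be any nonconstant continuous radial kernel that is positive semi-definite in all dimensions. No rate of decay is assumed for either spectral measure. We show that there are two cases. In the first, the inclusion on any open set is equivalent to the inclusion on $\bR^d$ (Theorem \ref{rigid}). In the second, we compute a length $D(\theta)$ for each direction $\theta$. The inclusion holds on a bounded convex domain if in every direction its longest chord is shorter than $D(\theta)$, and fails if in some direction it is longer. This is our main result, Theorem \ref{main}; it leaves only the case of equality undecided. A finite critical length does occur: two mixtures of Gaussians can have the same RKHS on all sets of diameter less than $1$ and different RKHS on all convex domains of diameter greater than $1$. To our knowledge, neither the formula nor this phenomenon has appeared before. Second, we find the complete table for the six kernels on every convex domain (Theorem \ref{table}). Eight of its entries depend on the shape of the domain.

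The first case rests on Beurling's gap theorem \cite{Koosis}. In the second we use two ideas from proofs of the Beurling-Malliavin theorem. One is to lower a weight until the Hilbert transform of its derivative is under control \cite{MNH}. The other is to pass from a subharmonic function to an entire function by H\"ormander's estimate, as Cohen \cite{Cohen} does following Bourgain. What we add is a way of lowering the weight, adapted to one frequency at a time, whose cost matches the upper bound given by the Poisson integral. This yields the exact critical length.

The paper is organized as follows. Section 2 contains general characterizations of the inclusion on a subset. Section 3 treats mixtures of Gaussians and proves the formula for the critical length. The table is established in Section 4.

\section{Characterizations}

We write $(x,\xi)$ and $|x|$ for the Euclidean inner product and norm, and $U(x,r)$ for the open ball with center $x$ and radius $r$. By Bochner's theorem, two continuous translation invariant kernels on $\bR^d$ have the form
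\begin{equation}\label{KG}
K(x,y)=\int_{\bR^d}e^{i(x-y,\xi)}d\mu(\xi),\qquad G(x,y)=\int_{\bR^d}e^{i(x-y,\xi)}d\nu(\xi),
\end{equation}
where the spectral measures $\mu,\nu$ are finite and positive. For $X\subseteq\bR^d$, let $\cH_K(X)$ be the RKHS of the restriction of $K$ to $X\times X$. It consists of the restrictions to $X$ of the functions in $\cH_K(\bR^d)$. Let $\lambda_X(K,G)$ be the least $\lambda\ge0$ for which $\lambda G-K$ is positive semi-definite on $X$, or $+\infty$ if there is none. Then $\cH_K(X)\subseteq\cH_G(X)$ if and only if $\lambda_X(K,G)<+\infty$ \cite{Aronszajn}. This quantity increases with $X$ and is unchanged when $X$ is translated.

\begin{lemma}\label{global}{\rm\cite[Proposition 3.1]{ZZ}}
The number $\lambda_{\bR^d}(K,G)$ is the least $\lambda$ such that $\mu\le\lambda\nu$, and is $+\infty$ if there is no such $\lambda$.
\end{lemma}

Denote by $\cP(X)$ the space of Fourier transforms $P(\xi)=\int e^{i(x,\xi)}dm(x)$ of complex measures $m$ with compact support in $X$. We have $\int|P|^2d\mu=\iint K(x,y)\,dm(x)\,d\overline m(y)$. Approximating by Riemann sums, we see that $\lambda_X(K,G)$ is the least $\lambda$ such that
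\begin{equation}\label{test}
\int|P|^2d\mu\le\lambda\int|P|^2d\nu\quad\mbox{for all }P\in\cP(X).
\end{equation}
Note that $\cP(X)\cP(Y)\subseteq\cP(X+Y)$. Fix the Fourier transform $\psi$ of a smooth probability density with compact support in $U(0,1)$, and put $\psi_\delta(\xi):=\psi(\delta\xi)$ for $0<\delta\le1$. Then $\psi_\delta$ is a Schwartz function, all its translates belong to $\cP(U(0,\delta))$, and $|\psi_\delta(\xi)|\ge\cos1>\frac12$ for $|\xi|\le1/\delta$.

The next lemma reduces (\ref{test}) to a pointwise estimate.

\begin{lemma}\label{local}
Suppose that there are $\delta\in(0,1]$ and $C>0$ such that
\begin{equation}\label{pointtest}
\mu(U(\xi,1))\sup_{U(\xi,1)}|P|^2\le C\int|P|^2d\nu,\qquad \xi\in\bR^d,\ P\in\cP(X+U(0,\delta)).
\end{equation}
Then $\cH_K(X)\subseteq\cH_G(X)$.
\end{lemma}
\begin{proof}
Let $P\in\cP(X)$. Applying (\ref{pointtest}) to $P\psi_\delta(\cdot-\xi)$ gives
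$$
\int_{U(\xi,1)}|P|^2d\mu\le4C\int|P(\zeta)|^2|\psi_\delta(\zeta-\xi)|^2d\nu(\zeta).
$$
Integration with respect to $\xi$ yields (\ref{test}) with a finite $\lambda$.
\end{proof}

For some $\nu$, restricting the domain changes nothing.

\begin{lemma}\label{dense}
If $\cP(U(0,\delta))$ is dense in $L^2_\nu$ for every $\delta>0$, then $\lambda_X(K,G)=\lambda_{\bR^d}(K,G)$ for every $X$ with nonempty interior.
\end{lemma}
\begin{proof}
We may assume that $X\supseteq U(0,2\delta)$ and $\lambda:=\lambda_X(K,G)<+\infty$. By (\ref{test}), the identity on $\cP(U(0,2\delta))$ extends to an operator $T:L^2_\nu\to L^2_\mu$ with $\|T\|^2\le\lambda$. Put $e_x(\xi):=e^{i(x,\xi)}$. For $|x|<\delta$, the identity $T(e_xf)=e_xTf$ holds for $f\in\cP(U(0,\delta))$, and hence for all $f\in L^2_\nu$. Iterating it gives $Te_x=e_x$ for all $x\in\bR^d$. Thus the inequality in (\ref{test}) holds for every finite sum of exponentials, which means that $\lambda_{\bR^d}(K,G)\le\lambda$.
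\end{proof}

\section{Radial Basis Functions and Critical Diameters}

In this section $K$ is an arbitrary kernel of the form (\ref{KG}), and $G$ is a nonconstant kernel
\begin{equation}\label{mixture}
G(x,y)=\int_{[0,\infty)}e^{-t|x-y|^2}d\rho(t),
\end{equation}
where $\rho$ is a finite positive measure. By Schoenberg's theorem \cite{Schoenberg}, formula (\ref{mixture}) describes all continuous radial kernels that are positive semi-definite in every dimension. The spectral measure $\nu$ consists of the mass $\rho(\{0\})$ at the origin and the density $v(|\xi|)$, where
$$
v(r):=\int_{(0,\infty)}(4\pi t)^{-d/2}e^{-r^2/(4t)}d\rho(t),\qquad r>0.
$$
The function $v$ is positive and decreases to zero. The two cases are distinguished by the condition
\begin{equation}\label{logint}
\int_1^\infty\frac{|\log v(r)|}{r^2}\,dr<+\infty.
\end{equation}

When it fails, we use Beurling's gap theorem \cite[Chapter VII.A]{Koosis}: if a finite complex measure $\kappa$ on $\bR$ satisfies $\int_1^\infty r^{-2}\log|\kappa|([r,\infty))\,dr=-\infty$ and its Fourier transform vanishes on an interval, then $\kappa=0$.

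\begin{theorem}\label{rigid}
If (\ref{logint}) fails, then $\lambda_X(K,G)=\lambda_{\bR^d}(K,G)$ for every $X$ with nonempty interior. In particular, $\cH_K(X)\subseteq\cH_G(X)$ if and only if $\mu\le\lambda\nu$ for some $\lambda$.
\end{theorem}
\begin{proof}
Let $f\in L^2_\nu$ satisfy $\int fP\,d\nu=0$ for all $P\in\cP(U(0,2\delta))$, where $\delta\le1$. For $\delta'\le\delta$, the Fourier transform of the measure $\kappa:=f\psi_{\delta'}\nu$ vanishes on $U(0,\delta)$. By the Cauchy-Schwarz inequality,
$$
|\kappa|(\{|\xi|\ge r\})\le\|f\|_{L^2_\nu}\|\psi_{\delta'}\|_{L^2(\bR^d)}\,v(r)^{1/2},\qquad r>0.
$$
For each unit vector $\theta$, Beurling's theorem therefore applies to the image of $\kappa$ under $\xi\mapsto(\xi,\theta)$. So the Fourier transform of $\kappa$ vanishes on every line through the origin, and $\kappa=0$. Letting $\delta'\to0$, we get $f=0$. Lemmas \ref{dense} and \ref{global} complete the proof.
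\end{proof}

For the rest of the section we assume (\ref{logint}). Put $V(r):=v(\max\{|r|,1\})$ for $r\in\bR$, and define
$$
\Lambda(\xi):=\log\frac{\mu(U(\xi,1))}{V(|\xi|)},\qquad
I(r,y):=\frac1\pi\int_y^\infty\log\frac{V(r+s)V(r-s)}{V(r)^2}\,\frac{ds}{s^2}.
$$
The function $\Lambda$ is bounded above on bounded sets. The {\it critical length} in the direction of a unit vector $\theta$ is
\begin{equation}\label{critical}
D(\theta):=\inf\Bigl\{\liminf_{n\to\infty}I\bigl(|\xi_n|,\Lambda(\xi_n)\bigr):\ \Lambda(\xi_n)\to+\infty,\ \frac{\xi_n}{|\xi_n|}\to\theta\Bigr\},
\end{equation}
with $D(\theta):=+\infty$ if there is no such sequence. By a {\it convex domain} we mean a nonempty open convex set $\Omega$. The supremum of the lengths of its chords parallel to $\theta$ is
$$
\ell_\Omega(\theta):=\sup\{s>0:s\theta\in\Omega-\Omega\}.
$$

\begin{theorem}\label{main}
Let $K$ be a continuous translation invariant kernel, let $G$ be given by (\ref{mixture}) and satisfy (\ref{logint}), and let $\Omega$ be a bounded convex domain.
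\begin{enumerate}[(1)]
\item If $\ell_\Omega(\theta)<D(\theta)$ for every $\theta$, then $\cH_K(\Omega)\subseteq\cH_G(\Omega)$.
\item If $\ell_\Omega(\theta)>D(\theta)$ for some $\theta$, then $\cH_K(\Omega)\nsubseteq\cH_G(\Omega)$.
\end{enumerate}
\end{theorem}

The proof requires four lemmas. The first decomposes $-\log V$ into the $1$-Lipschitz functions
$$
h_t(r):=\frac{\min\{r^2,t^2\}}{2t},\qquad r\in\bR,\ t>0.
$$
For a function $g$ on $\bR$ with $\int|g(s)|(1+s^2)^{-1}ds<+\infty$, put
$$
J[g](r,y):=\frac1\pi\int_y^\infty\frac{2g(r)-g(r+s)-g(r-s)}{s^2}\,ds,\qquad
\Pi[g](z):=\frac1\pi\int_\bR\frac{|\im z|\,g(s)}{|s-z|^2}\,ds.
$$
Thus $I=J[-\log V]$, and $\Pi[g]$ is the Poisson integral of $g$ in both half-planes. If $g$ is bounded, then $J[g](r,y)=O(1/y)$ uniformly in $r$. If $g$ is $\kappa$-Lipschitz, then
\begin{equation}\label{scale}
|J[g](r,Ny)-J[g](r,y)|\le\kappa\log N,\qquad N\ge1.
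\end{equation}

\begin{lemma}\label{structure}
For $r\ge0$ and $t,y>0$,
\begin{equation}\label{block}
\Bigl|\pi J[h_t](r,y)-\log^+\frac t{\max\{y,|r-t|\}}\Bigr|\le3\min\Bigl\{1,\frac ty\Bigr\}.
\end{equation}
There is a finite positive measure $\sigma$ on $[1,\infty)$ such that $\log V+\int h_t\,d\sigma(t)$ is bounded on $\bR$. For every such $\sigma$,
\begin{equation}\label{potential}
I(r,y)=\frac1\pi\int\log^+\frac t{\max\{y,|r-t|\}}\,d\sigma(t)+o(1)\quad\mbox{as }y\to\infty,
\end{equation}
uniformly in $r\ge0$. In particular, $D(\theta)\ge0$.
\end{lemma}
\begin{proof}
Let $\Delta(s):=2h_t(r)-h_t(r+s)-h_t(r-s)$. Since $|\Delta|\le t$, inequality (\ref{block}) holds for $y\ge t$. Let $y<t$. The range $s>t$ contributes at most $1$ in absolute value to $\pi J[h_t]$. As $h_t''=t^{-1}\chi_{[-t,t]}-\delta_t-\delta_{-t}$, we have
$$
|\Delta(s)-(s-|r-t|)_+|\le s^2/t,\qquad 0<s\le t.
$$
This error also contributes at most $1$. Finally, $\int_y^t(s-|r-t|)_+s^{-2}ds$ differs from the logarithm in (\ref{block}) by at most $1$. This proves (\ref{block}).

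The function $F(u):=-\log v(\sqrt u)$ is smooth and increasing, and it is concave by H\"older's inequality. Condition (\ref{logint}) forces $F'(u)\to0$ as $u\to\infty$. Put $d\sigma(t):=-4t^2F''(t^2)dt$ on $[1,\infty)$. For $|r|\ge1$,
$$
\int h_t(r)\,d\sigma(t)=-\int_1^\infty\min\{r^2,u\}F''(u)\,du=F(r^2)-F(1)+F'(1),
$$
and for $|r|\le1$ the left side lies between $0$ and $F'(1)$. This gives the boundedness. Since $\frac12\le\int_1^\infty h_t(r)r^{-2}dr\le1$ for $t\ge1$, condition (\ref{logint}) shows that $\sigma$ is finite. Formula (\ref{potential}) follows from (\ref{block}) by dominated convergence.
\end{proof}

Given $\varepsilon\in(0,1]$, choose $t_0\ge1$ with $\sigma([t_0,\infty))\le\varepsilon$ and set
\begin{equation}\label{w}
w(r):=\int_{[t_0,\infty)}h_t(r)\,d\sigma(t).
\end{equation}
This function is even, nonnegative, nondecreasing on $[0,\infty)$ and $\varepsilon$-Lipschitz, and $w+\log V$ is bounded. Hence
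\begin{equation}\label{compare}
\nu(U(\xi,1))\asymp V(|\xi|)\asymp e^{-w(|\xi|)},\qquad e^{-w(|\xi|)}d\xi\le C\,d\nu(\xi),\qquad |J[w](r,y)-I(r,y)|\le\frac Cy.
\end{equation}
Here $\asymp$ means that the ratio lies between two positive constants. Unless stated otherwise, such constants and those denoted by $C,c$ may depend on the kernels, the domain and fixed parameters such as $\varepsilon$. The constants $c_1,c_2,c_3$ are absolute.

The next two lemmas bound functions in $\cP(X)$ from above. If $f\in\cP([-L/2,L/2])$, then $f(z)e^{iLz/2}$ is bounded in the upper half-plane and $f(z)e^{-iLz/2}$ in the lower one. Therefore
\begin{equation}\label{poisson}
\log|f(z)|^2\le L|\im z|+\Pi[\log|f|^2](z),\qquad z\in\bC\setminus\bR.
\end{equation}

\begin{lemma}\label{sup}
For every $R>0$ there is $C$ such that
$$
|P(\xi)|^2\le Ce^{w(|\xi|)}\int|P|^2d\nu,\qquad \xi\in\bR^d,\ P\in\cP(U(0,R)).
$$
\end{lemma}
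\begin{proof}
We use a weighted form of the Plancherel-P\'olya argument. Let $\theta$ be a unit vector and $a\perp\theta$. The function $g_t(s):=h_t(|a+s\theta|)$ takes values in $[0,t/2]$, and $g_t(s)-s^2/(2t)$ is concave. Hence
$$
g_t(x+s)+g_t(x-s)-2g_t(x)\le\min\{s^2/t,t\},
$$
which gives $\Pi[g_t](x+iy)\le g_t(x)+2|y|/\pi$. So $g(s):=w(|a+s\theta|)$ satisfies $\Pi[g](x+iy)\le g(x)+|y|$. Apply (\ref{poisson}) to $f(z):=P(a+z\theta)$ and use Jensen's inequality to get
$$
|f(x+iy)|^2e^{-g(x)}\le e^{(2R+1)|y|}\,\Pi[|f|^2e^{-g}](x+iy).
$$
Integrating in $x$ and $a$, we obtain for every $\zeta\in\bR^d$
$$
\int_{\bR^d}|P(\xi+i\zeta)|^2e^{-w(|\xi|)}d\xi\le e^{(2R+1)|\zeta|}\int_{\bR^d}|P(\xi)|^2e^{-w(|\xi|)}d\xi.
$$
The value $|P(\xi)|^2$ is at most the mean of $|P|^2$ over the unit ball of $\bC^d$ centered at $\xi$. The lemma now follows from the Lipschitz property of $w$ and (\ref{compare}).
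\end{proof}

\begin{lemma}\label{gain}
Let $g$ be $\kappa$-Lipschitz with $\int|g(s)|(1+s^2)^{-1}ds<+\infty$. If $f\in\cP([-L/2,L/2])$ and $|f|^2\le e^g$ on $\bR$, then
$$
\log|f(0)|^2\le g(0)+\frac{2y}\pi\bigl(L-J[g](0,y)+c_1\kappa\bigr)\quad\mbox{for all }y>0.
$$
\end{lemma}
\begin{proof}
Let $|z|=y$ and $z\notin\bR$. In the Poisson integral of $g-g(0)$, the range $|s|\le2y$ contributes at most $2\kappa y$ in absolute value. For $|s|>2y$ we have $|s-z|^{-2}=s^{-2}+O(y|s|^{-3})$. Together with (\ref{scale}), this gives
$$
\Pi[g](z)=g(0)-|\im z|\,J[g](0,y)+O(\kappa y)
$$
with an absolute implied constant. Insert this into (\ref{poisson}) and average over the circle $|z|=y$. The mean of $\log|f|^2$ is at least $\log|f(0)|^2$, and the mean of $|\im z|$ is $2y/\pi$.
\end{proof}

The last lemma shows that the threshold $L=J$ in Lemma \ref{gain} is the correct one for the weight $w$. We use H\"ormander's estimate \cite[Theorem 4.4.2]{Hormander} in one variable: if $\Phi$ is subharmonic on $\bC$ and $\int|g|^2e^{-\Phi}<+\infty$, then $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Phi}$. The integrals are taken with respect to area.

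\begin{lemma}\label{peak}
Let $r\ge0$ and $y,L>0$ satisfy $L\ge J[w](r,y)+c_2\varepsilon$, and let $x_0\in[r-1,r+1]$. Then there is a distribution supported in $[-L/2,L/2]$ whose Fourier transform $f$ satisfies, for real $x$,
\begin{align}
|f(x)|^2&\le C_L(1+|x-x_0|)^6e^{w(x)},\label{peakupper}\\
|f(x)|^2&\ge C_L^{-1}e^{w(r)-y/4}\quad\mbox{if }|x-x_0|\le C_L^{-1}.\label{peaklower}
\end{align}
The constant $C_L$ depends only on $L$.
\end{lemma}
\begin{proof}
We round off the corner of $h_t$ on a scale determined by its distance from $r$. Put
$$
\alpha_t:=\frac12\min\Bigl\{1,\frac{\max\{y,|r-t|\}}t\Bigr\}
$$
and
$$
\tilde h_t(x):=\frac1{2\alpha_t}\int_{-\alpha_t}^{\alpha_t}\frac{\min\{x^2,t^2(1+u)\}}{2t}\,du
=\frac1{2\alpha_t}\int_{-\alpha_t}^{\alpha_t}\sqrt{1+u}\;h_{t\sqrt{1+u}}(x)\,du.
$$
This function is $2$-Lipschitz. The integrand is concave in $u$, so $0\le\tilde h_t\le h_t$. If $|r^2-t^2|\ge\alpha_tt^2$, the integrand at $x=r$ is affine in $u$ and $\tilde h_t(r)=h_t(r)$. Otherwise $|r-t|<\alpha_tt\le\frac12\max\{y,|r-t|\}$, so this maximum equals $y$ and $h_t(r)-\tilde h_t(r)\le\alpha_tt/2\le y/4$. In both cases,
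\begin{equation}\label{loss}
\tilde h_t(r)\ge h_t(r)-y/4.
\end{equation}

Write $z=x+is$ with $s>0$. Since $h_t-t/2$ is Lipschitz with compact support, $\partial_s\Pi[h_t]$ is the Poisson integral of
$$
\frac1\pi\,{\rm p.v.}\!\int\frac{h_t'(u)}{u-x}\,du=-\frac1\pi\,q\Bigl(\frac xt\Bigr),\qquad q(p):=p\log\Bigl|\frac{1+p}{1-p}\Bigr|-2.
$$
The difference $q(p)-\log^+(1/|1-p^2|)$ is bounded. For $p=x/(t\sqrt{1+u})$ we have $|1-p^2|=|u-u_0|/(1+u)$, where $u_0:=x^2/t^2-1$. For any $u_0$, the mean of $\log^+(1/|u-u_0|)$ over $|u|\le\alpha_t$ is at most $1+\log(1/\alpha_t)$. Also, $\sqrt{1+u}\le1+\alpha_t$ and $\alpha_t\log(1/\alpha_t)\le1$. It follows that throughout the upper half-plane
\begin{equation}\label{normal}
-c_3\le-\pi\,\partial_s\Pi[\tilde h_t]\le\log(1/\alpha_t)+c_3\le\pi J[h_t](r,y)+c_3+4,
\end{equation}
where $c_3>0$ and the last step uses (\ref{block}). Note that the right side is positive. We take $c_2:=(c_3+4)/\pi$.

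By (\ref{loss}) and monotone convergence, there is $t_1<\infty$ such that $\tilde w:=\int_{[t_0,t_1]}\tilde h_t\,d\sigma(t)$ satisfies $\tilde w(r)\ge w(r)-y/4-1$. The function $\tilde w$ is bounded and $2$-Lipschitz, and $\tilde w\le w$. By (\ref{normal}) and the hypothesis on $L$, we have $-L\le\partial_s\Pi[\tilde w]\le c_3$ for $s>0$. Define
$$
\Phi(z):=\Pi[\tilde w](z)+L|\im z|,\qquad \Phi:=\tilde w\mbox{ on }\bR.
$$
Then $\Phi$ is Lipschitz with a constant depending only on $L$. It is the uniform limit as $a\downarrow0$ of the functions $x+is\mapsto\Phi(x+i(|s|+a))$. Their Laplacians are the positive measures $2\partial_s\Phi(x+ia)dx$ on the real axis. So $\Phi$ is subharmonic.

Let $\chi$ be the translate to $x_0$ of a fixed smooth function that is supported in the unit disc and equals $1$ near $0$. Solve $\bar\partial u=\bar\partial\chi/(z-x_0)$ by H\"ormander's estimate, with the origin moved to $x_0$. Then $f:=e^{\Phi(x_0)/2}(\chi-(z-x_0)u)$ is entire, and
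$$
f(x_0)=e^{\Phi(x_0)/2},\qquad\int_\bC|f|^2e^{-\Phi}(1+|z-x_0|^2)^{-3}\le C.
$$
Here and in the rest of this proof, $C$ depends only on $L$. The mean value inequality on unit discs gives
$$
|f(z)|^2\le C(1+|z-x_0|)^6e^{\Phi(z)},\qquad z\in\bC.
$$
This proves (\ref{peakupper}). Since $\Phi(z)-L|\im z|$ is bounded, the Paley-Wiener-Schwartz theorem gives the assertion about the support. Finally, $|f(z)|\le C|f(x_0)|$ for $|z-x_0|\le1$. By Cauchy's estimate, $|f|\ge\frac12|f(x_0)|$ on a disc about $x_0$ whose radius depends only on $L$. As $\Phi(x_0)\ge w(r)-y/4-3$, we obtain (\ref{peaklower}).
\end{proof}

\noindent{\em Proof of Theorem \ref{main}:} (1) The set $\Omega-\Omega$ is a bounded convex neighborhood of the origin, so $\ell_\Omega$ is continuous. A supporting hyperplane at its boundary point $\ell_\Omega(\theta)\theta$ provides a vector $n_\theta$ with
$$
(n_\theta,\theta)=1,\qquad (n_\theta,x-x')\le\ell_\Omega(\theta)\quad\mbox{for }x,x'\in\Omega.
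$$
Since $\Omega-\Omega$ contains a ball about the origin, $|n_\theta|\le M$ for some $M$ independent of $\theta$. There are $\eta\in(0,1)$ and $\Lambda_0>\max\{0,\Lambda(0)\}$ such that
\begin{equation}\label{margin}
I(|\xi|,\Lambda(\xi))\ge\ell_\Omega(\xi/|\xi|)+4\eta\quad\mbox{whenever }\Lambda(\xi)\ge\Lambda_0.
\end{equation}
Indeed, otherwise the compactness of the sphere would give a direction with $D(\theta)\le\ell_\Omega(\theta)$. Put $\delta:=\eta/(2M)$ and $N:=\pi/(2\eta)$. Choose $\varepsilon\in(0,1]$ with
$$
\varepsilon(M+\log N+c_1M)\le\eta,
$$
and define $w$ by (\ref{w}). By (\ref{compare}), we may enlarge $\Lambda_0$ so that $|J[w](r,y)-I(r,y)|\le\eta$ for $y\ge\Lambda_0$.

We verify (\ref{pointtest}). Let $P\in\cP(\Omega+U(0,\delta))$ with $\int|P|^2d\nu=1$, let $\xi\in\bR^d$, and put $r:=|\xi|$. Since $\mu(U(\xi,1))\le Ce^{\Lambda(\xi)-w(r)}$, Lemma \ref{sup} settles the case $\Lambda(\xi)<\Lambda_0$. In the remaining case it suffices to prove
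\begin{equation}\label{goal}
\log|P(\xi')|^2\le C+w(r)-\Lambda(\xi),\qquad \xi'\in U(\xi,1).
\end{equation}
Put $\theta:=\xi/r$ and $g(s):=w(|\xi+sn_\theta|)$. The function $g$ is $M\varepsilon$-Lipschitz. From $|\xi+sn_\theta|^2=(r+s)^2+s^2(|n_\theta|^2-1)$ we get
$$
0\le h_t(|\xi+sn_\theta|)-h_t(r+s)\le\frac{\min\{M^2s^2,t^2\}}{2t}.
$$
The integral of the right side against $s^{-2}ds$ over $\bR$ is $2M$. Hence $|J[g](0,y)-J[w](r,y)|\le M\varepsilon$ for all $y$. For $y:=N\Lambda(\xi)$, inequalities (\ref{scale}) and (\ref{margin}) then yield
$$
J[g](0,y)\ge\ell_\Omega(\theta)+3\eta-\varepsilon(M+\log N).
$$
The frequencies of $f(s):=P(\xi'+sn_\theta)$ lie in an interval of length $L:=\ell_\Omega(\theta)+2\delta M=\ell_\Omega(\theta)+\eta$. We may center this interval by multiplying $f$ by an exponential of modulus one. By Lemma \ref{sup}, $|f|^2\le e^{g+C}$. Lemma \ref{gain} now gives
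$$
\log|P(\xi')|^2\le C+w(r)+\frac{2y}\pi\bigl(-2\eta+\varepsilon(M+\log N+c_1M)\bigr)\le C+w(r)-\frac{2\eta y}\pi,
$$
which is (\ref{goal}). Lemma \ref{local} proves the inclusion.

(2) Choose $L$ with $D(\theta)<L<\ell_\Omega(\theta)$. There are $\eta>0$ and points $\xi_n=r_n\theta_n$, with $r_n=|\xi_n|$, such that
$$
\theta_n\to\theta,\qquad y_n:=\Lambda(\xi_n)\to+\infty,\qquad I(r_n,y_n)\le L-2\eta.
$$
Define $w$ by (\ref{w}) with $\varepsilon:=\min\{1,\eta/c_2\}$. By (\ref{compare}), Lemma \ref{peak} applies to $r_n,y_n,L$ for large $n$. The open set $\Omega$ contains a closed segment of length $L$ parallel to $\theta$. So there is $\delta\in(0,1]$ such that, for large $n$, it contains a translate of
$$
X_n:=[-L/2,L/2]\,\theta_n+U(0,\delta).
$$

Cover $U(\xi_n,1)$ by a fixed number of balls of radius $C_L^{-1}$ with centers in $U(\xi_n,1)$. One of them, with center $\zeta_n$, has $\mu$-measure at least $c\,\mu(U(\xi_n,1))$. Let $f_n$ be given by Lemma \ref{peak} with $x_0:=(\zeta_n,\theta_n)$, and set
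$$
P_n(\xi):=f_n((\xi,\theta_n))\,\psi_\delta(\xi-\zeta_n).
$$
This is the Fourier transform of the convolution of a distribution on the segment $[-L/2,L/2]\theta_n$ with a smooth function supported in $U(0,\delta)$. Thus $P_n\in\cP(X_n)$. Since $w((\xi,\theta_n))\le w(|\xi|)$, inequality (\ref{peakupper}) gives
$$
|P_n(\xi)|^2\le C(1+|\xi-\zeta_n|)^{-d-1}e^{w(|\xi|)}.
$$
By (\ref{compare}), the measure $e^{w(|\xi|)}d\nu(\xi)$ is uniformly bounded on unit balls. Hence $\int|P_n|^2d\nu\le C$. On the other hand, by (\ref{peaklower}),
$$
\int|P_n|^2d\mu\ge c\,e^{w(r_n)-y_n/4}\mu(U(\xi_n,1))\ge c\,e^{3y_n/4}\to+\infty.
$$
So (\ref{test}) fails on $\Omega$ for every $\lambda$.\hfill$\Box$\vspace{2ex}

We record two situations in which the criterion simplifies.

\begin{coro}\label{simple}
Let $K,G$ be as in Theorem \ref{main}.
\begin{enumerate}[(1)]
\item If $K$ is radial, then $D(\theta)$ is a constant $D\in[0,+\infty]$. The inclusion $\cH_K(X)\subseteq\cH_G(X)$ holds on every set of diameter less than $D$, and fails on every convex domain of diameter greater than $D$.
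\item Let $X$ be bounded with nonempty interior. The condition
\begin{equation}\label{ratio}
\sup_{\xi\in\bR^d}\frac{\mu(U(\xi,1))}{\nu(U(\xi,1))}<+\infty
\end{equation}
is sufficient for $\cH_K(X)\subseteq\cH_G(X)$. It is also necessary if $\log v(r)=o(r/\log r)$ as $r\to\infty$.
\end{enumerate}
\end{coro}
\begin{proof}
(1) The function $\Lambda$ is radial, and $\max_\theta\ell_\Omega(\theta)$ is the diameter of a bounded convex domain $\Omega$. A set of diameter less than $D$ lies in a convex domain of diameter less than $D$. A convex domain of diameter greater than $D$ contains a bounded one with that property.

(2) By (\ref{compare}), condition (\ref{ratio}) says that $\Lambda$ is bounded above. In that case $D\equiv+\infty$. For the converse, note that $w(x)\ge w(r)x^2/r^2$ for $|x|\le r$, since each $h_t$ has this property. Hence $2w(r)-w(r+s)-w(r-s)\le w(r)\min\{1,2s/r\}$ for $r,s>0$. For $r\ge2$ and $y\ge1$ we get
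$$
\pi J[w](r,y)\le\frac{2w(r)}r(1+\log r),
$$
which tends to zero as $r\to\infty$. If $\Lambda$ is not bounded above, it follows that $D(\theta)=0$ for some $\theta$. The inclusion then fails on every ball.
\end{proof}

Part (2) applies whenever $v$ has a polynomial lower bound, as it does for the Mat\'ern kernels. We close the section by showing that $o(r/\log r)$ cannot be replaced there by $O(r/\log r)$, and that every positive critical diameter occurs.

\begin{prop}\label{example}
For every $d\in\bN$ and $D\in(0,\infty)$ there are kernels $K,G$, both of the form (\ref{mixture}), with the following properties. The kernel $G$ satisfies (\ref{logint}) and $\log v(r)=O(r/\log r)$. On every set $X$ of diameter less than $D$ we have $\cH_G(X)=\cH_K(X)$, although (\ref{ratio}) fails. On every convex domain $\Omega$ of diameter greater than $D$ we have $\cH_G(\Omega)\subsetneq\cH_K(\Omega)$.
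\end{prop}
\begin{proof}
Put $r_0:=0$, and $r_j:=e^{j^2}$, $a_j:=\pi D/j^2$ for $j\ge1$. Define
$$
g_k(r):=\exp\Bigl(-\sum_{1\le j\le k}\frac{a_jr_j}2-r^2\sum_{j>k}\frac{a_j}{2r_j}\Bigr),\qquad
v:=\sum_{k\ge0}g_k,\qquad u:=v+\sum_{k\ge1}k\sqrt{g_{k-1}g_k}.
$$
All terms are Gaussians, and $\int g_k(|\xi|)d\xi\le e^{-a_kr_k/2}(2\pi r_{k+1}/a_{k+1})^{d/2}$ for $k\ge1$. So $u(|\xi|)$ and $v(|\xi|)$ are integrable, and they are the spectral densities of kernels $K$ and $G$ of the form (\ref{mixture}). As $v\le u$, we have $\cH_G(X)\subseteq\cH_K(X)$ for all $X$.

Observe that
\begin{equation}\label{quotient}
\frac{g_j(r)}{g_{j-1}(r)}=\exp\frac{a_j(r^2-r_j^2)}{2r_j}.
\end{equation}
Let $r_k\le r<r_{k+1}$. The largest term of $v(r)$ is then $g_k(r)=\exp(-\sum_ja_jh_{r_j}(r))$. Since $r_{j+1}\ge2r_j$, the number $g_k(r)e^{-3a_jr_j/8}$ bounds $g_j(r)$ for $j\ge k+2$ and bounds $g_{j-1}(r)$ for $1\le j\le k-1$. Hence $g_k(r)\le v(r)\le Cg_k(r)$. It follows that (\ref{logint}) holds and that we may take $\sigma=\sum_ja_j\delta_{r_j}$ in Lemma \ref{structure}. For $k\ge1$ we also have $\sum_ja_jh_{r_j}(r)\le Cr/k^2$, so $\log v(r)=O(r/\log r)$.

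By (\ref{quotient}), $\sqrt{g_{k-1}g_k}(r)\le v(r)e^{-a_k|r-r_k|/4}$ for all $r\ge0$, and $\sqrt{g_{k-1}g_k}(r)\ge c\,v(r)$ for $|r-r_k|\le1$. Consider the intervals
$$
Q_k:=\{r:|r-r_k|\le1+12a_k^{-1}\log k\},
$$
which are disjoint for large $k$. If $|\xi|\notin Q_k$, then $k\sqrt{g_{k-1}g_k}\le k^{-2}v$ on $U(\xi,1)$. Consequently $\Lambda(\xi)\le C$ when $|\xi|$ lies in no $Q_k$, and $\Lambda(\xi)\le\log k+C$ when $|\xi|\in Q_k$. Moreover, $\Lambda(\xi)\ge\log k-C$ when $|\xi|=r_k$.

Thus (\ref{ratio}) fails, and sequences as in (\ref{critical}) exist in every direction. Along any of them, eventually $r=|\xi|\in Q_k$ with $k\to\infty$, and $1\le\max\{\Lambda(\xi),|r-r_k|\}\le Ck^3$. In (\ref{potential}), the atom at $r_k$ contributes $\pi^{-1}a_k(k^2+O(\log k))$, which tends to $D$. For large $k$, the atoms with $j<k$ contribute nothing, and those with $j>k$ contribute at most $\sum_{j>k}a_j$, which tends to zero. Hence $D(\theta)=D$, and Corollary \ref{simple} applies.
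\end{proof}

\section{Translation Invariant Kernels on Convex Domains}

We now turn to the six kernels of \cite{ZZ}. Their spectral densities are listed up to positive constant factors:
\begin{itemize}
\item[--] the B-spline kernel $B_p$, $p\in2\bN$, with density $b_p(\xi):=\prod_{j=1}^d\bigl(2\sin(\xi_j/2)/\xi_j\bigr)^p$;
\item[--] the Gaussian kernel $G_\gamma(x,y)=\exp(-|x-y|^2/\gamma)$, with density $\exp(-\gamma|\xi|^2/4)$;
\item[--] the $\ell^1$ exponential kernel $E_{\sigma_1}(x,y)=\exp(-\sum_j|x_j-y_j|/\sigma_1)$, with density $\prod_j(1+\sigma_1^2\xi_j^2)^{-1}$;
\item[--] the $\ell^2$ exponential kernel $\cE_{\sigma_2}(x,y)=\exp(-|x-y|/\sigma_2)$, with density $(1+\sigma_2^2|\xi|^2)^{-(d+1)/2}$;
\item[--] the inverse multiquadric $M_\beta(x,y)=(1+|x-y|^2)^{-\beta}$, which has the form (\ref{mixture}) with $d\rho(t)=t^{\beta-1}e^{-t}dt/\Gamma(\beta)$, and whose density is comparable to $|\xi|^{\beta-(d+1)/2}e^{-|\xi|}$ for $|\xi|\ge1$;
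\item[--] the ANOVA kernel $A_\tau(x,y)=\sum_j\exp(-|x_j-y_j|^2/\tau)$, whose spectral measure is a sum of one-dimensional Gaussian measures carried by the coordinate axes.
\end{itemize}
For $d\ge2$ the last measure is singular. In \cite{ZZ} it is given a density proportional to $\sum_j\exp(-\tau\xi_j^2/4)$, which is not integrable. This affects one entry of the table for $d\ge2$: the inclusion $\cH_{G_\gamma}\subseteq\cH_{A_\tau}$, stated there for $\gamma\ge\tau$, never holds.

Let $\Omega$ be a convex domain, possibly unbounded. Let $k=k(\Omega)\in\{0,\ldots,d\}$ be the largest integer such that $\Omega$ contains $k$-dimensional discs of arbitrarily large radius. Thus $k=0$ exactly when $\Omega$ is bounded. We also need two conditions:
\begin{itemize}
\item[(C)] the chords of $\Omega$ parallel to the coordinate axes have uniformly bounded lengths;
\item[(S)] the sections $\Omega\cap\{x:x_j=t\}$, $1\le j\le d$, $t\in\bR$, have uniformly bounded diameters.
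\end{itemize}
For $d\ge2$, (S) implies (C). Suppose that $\Omega$ contains a ball of radius $a$. By convexity, $\Omega+U(0,R)$ lies in a translate of $(1+R/a)\Omega$. So $k$, (C) and (S) are unchanged when a bounded convex set is added to $\Omega$. Also by convexity,
\begin{equation}\label{thicken}
\mbox{if }F\subseteq\Omega,\mbox{ then }\Omega\mbox{ contains a translate of }\tfrac12F+U(0,a/2).
\end{equation}

\begin{theorem}\label{table}
Let $d\ge2$, let $\Omega\subseteq\bR^d$ be a convex domain, and let $p\in2\bN$ and $\gamma,\sigma_1,\sigma_2,\beta,\tau>0$. The following table shows when the RKHS on $\Omega$ of the row kernel is contained in that of the column kernel. Where conditions are listed, they are together necessary and sufficient.
$$
\renewcommand{\arraystretch}{1.25}
\begin{array}{|c|c|c|c|c|c|c|}\hline
&B_p&G_\gamma&E_{\sigma_1}&\cE_{\sigma_2}&M_\beta&A_\tau\\\hline
B_p&=&\nsubseteq&\subseteq&p\ge d+1&\nsubseteq&\nsubseteq\\\hline
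G_\gamma&{\rm(C)}&=&\subseteq&\subseteq&\subseteq&\nsubseteq\\\hline
E_{\sigma_1}&{\rm(C)},\ p=2&\nsubseteq&=&\nsubseteq&\nsubseteq&\nsubseteq\\\hline
\cE_{\sigma_2}&\nsubseteq&\nsubseteq&\nsubseteq&=&\nsubseteq&\nsubseteq\\\hline
M_\beta&{\rm(C)},\ \beta>k/2&\nsubseteq&\beta>k/2&\beta>k/2&=&\nsubseteq\\\hline
A_\tau&{\rm(S)}&\nsubseteq&{\rm(S)}&{\rm(S)}&\nsubseteq&=\\\hline
\end{array}
$$
\end{theorem}

The proof is divided into six steps. We write $\mathbf e_j$ for the coordinate vectors, and use the auxiliary kernel $Z_p$ with spectral density $W_p(\xi):=\prod_j(1+\xi_j^2)^{-p/2}$. The kernels $Z_2$ and $E_{\sigma_1}$ have the same RKHS, and
\begin{equation}\label{Wp}
b_p\le CW_p,\qquad W_p(\xi)\le\min\{W_2(\xi),(1+|\xi|^2)^{-p/2}\}.
\end{equation}

\begin{enumerate}[(i)]
\item The unconditional inclusions hold, and so does $\cH_{B_p}(\Omega)\subseteq\cH_{\cE_{\sigma_2}}(\Omega)$ for $p\ge d+1$. The columns of $G_\gamma$ and $M_\beta$ are as stated.

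\begin{proof}
These inclusions hold on $\bR^d$ by Lemma \ref{global} and (\ref{Wp}), as shown in \cite{ZZ}, and they pass to $\Omega$. The kernels $G_\gamma$ and $M_\beta$ have the form (\ref{mixture}) and violate (\ref{logint}). By Theorem \ref{rigid}, an inclusion in either column requires $\mu\le\lambda\nu$. But the densities of $B_p$, $E_{\sigma_1}$ and $\cE_{\sigma_2}$ do not decay exponentially, the density of $M_\beta$ has no Gaussian bound, and the measure of $A_\tau$ is singular.
\end{proof}

\item The column of $A_\tau$ is as stated.

\begin{proof}
For $x\in\Omega$ and small $h>0$, the function $P(\xi):=e^{i(x,\xi)}(e^{ih\xi_1}-1)(e^{ih\xi_2}-1)$ belongs to $\cP(\Omega)$. It vanishes on the coordinate axes and is nonzero almost everywhere. So it violates (\ref{test}) for each of the other five kernels.
\end{proof}

\item The space $\cH_{\cE_{\sigma_2}}(\Omega)$ contains neither $\cH_{E_{\sigma_1}}(\Omega)$ nor, for $p<d+1$, $\cH_{B_p}(\Omega)$. It is not contained in $\cH_{E_{\sigma_1}}(\Omega)$ or in any $\cH_{B_p}(\Omega)$. For $p>2$, $\cH_{E_{\sigma_1}}(\Omega)\nsubseteq\cH_{B_p}(\Omega)$.

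\begin{proof}
Let $W$ be $W_p$ or $(1+|\xi|^2)^{-(d+1)/2}$. Then $W(\xi+\zeta)\le CW(\xi)(1+|\zeta|)^N$ for some $N$. If $d\nu\le CWd\xi$ and the inclusion holds on a ball, then (\ref{test}) applied to $\psi_\delta(\cdot-\xi)$ gives $\mu(U(\xi,1))\le CW(\xi)$.

At $\xi=(2n+1)\pi\mathbf e_1$, the mass $\mu(U(\xi,1))$ has order $n^{-p}$ for $B_p$ and order $n^{-2}$ for $E_{\sigma_1}$. The two choices of $W$ have orders $n^{-p}$ and $n^{-d-1}$ there. This proves the first and last assertions. At $\xi=(n,\ldots,n)$, the mass for $\cE_{\sigma_2}$ has order $n^{-d-1}$, while $W_p(\xi)\le W_2(\xi)\le n^{-2d}$. This proves the second.
\end{proof}

\item If (C) holds, then $\cH_{B_p}(\Omega)=\cH_{Z_p}(\Omega)$. If (C) fails, then $\cH_K(\Omega)\nsubseteq\cH_{B_p}(\Omega)$ for $K=G_\gamma,E_{\sigma_1},M_\beta$.

\begin{proof}
Assume (C), and write $p=2m$. The function
$$
Q(\xi):=\prod_{j=1}^d\Bigl(\frac{e^{1+i\xi_j}-1}{1+i\xi_j}\Bigr)^m
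$$
belongs to $\cP([0,m]^d)$, and $|Q|^2\asymp W_p$. For $P\in\cP(\Omega)$, the product $PQ$ is the Fourier transform of some $\varphi\in L^2(\bR^d)$ supported in $\Omega+[0,m]^d$. Put $\Delta_j\varphi:=\varphi(\cdot-\mathbf e_j)-\varphi$. Since $b_p\ge W_p\prod_j|e^{i\xi_j}-1|^p$, Plancherel's theorem gives
$$
\int|P|^2W_p\,d\xi\le C\|\varphi\|_{L^2}^2,\qquad \int|P|^2b_p\,d\xi\ge c\,\|\Delta_1^m\cdots\Delta_d^m\varphi\|_{L^2}^2.
$$
Choose an integer $N$ greater than the lengths of all chords of $\Omega+[0,2m]^d$ parallel to the axes. If $\phi\in L^2$ is supported in this convex set, then $\phi$ and $\phi(\cdot-N\mathbf e_j)$ have disjoint supports. Hence
$$
\|\phi\|_{L^2}\le\|\phi(\cdot-N\mathbf e_j)-\phi\|_{L^2}\le N\|\Delta_j\phi\|_{L^2}.
$$
Using this $md$ times, we get $\int|P|^2W_p\,d\xi\le C\int|P|^2b_p\,d\xi$. Together with (\ref{Wp}), this proves the equality.

Suppose that (C) fails, say in the direction $\mathbf e_1$. By (\ref{thicken}), there is $\delta<1/(2\pi)$ such that $\Omega$ contains a translate of $[0,N]\mathbf e_1+U(0,\delta)$ for every $N$. Take $f\in\cP([0,1])$ with $\|f\|_{L^2(\bR)}=1$, and put $P_N(\xi):=\sqrt Nf(N(\xi_1-2\pi))\psi_\delta(\xi)$. For a spectral density $u$,
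$$
\int|P_N|^2u\,d\xi=\int_\bR|f(s)|^2\int_{\bR^{d-1}}(|\psi_\delta|^2u)(2\pi+s/N,\xi')\,d\xi'\,ds.
$$
For $u=b_p$ this tends to zero as $N\to\infty$, by dominated convergence. The densities of the three kernels $K$ are positive and continuous away from the origin, so for them Fatou's lemma gives a positive lower limit. Thus (\ref{test}) fails.
\end{proof}

\item Let $G$ be $Z_p$, $E_{\sigma_1}$ or $\cE_{\sigma_2}$. Then $\cH_{M_\beta}(\Omega)\subseteq\cH_G(\Omega)$ if and only if $\beta>k/2$, and $\cH_{A_\tau}(\Omega)\subseteq\cH_G(\Omega)$ if and only if (S) holds.

\begin{proof}
Let $K$ be $M_\beta$ or $A_\tau$, and suppose that the inclusion holds. The density of $G$ is bounded. Applying (\ref{test}) to Fourier transforms of characteristic functions, we get
\begin{equation}\label{energy}
\iint_{F\times F}K(x,y)\,dx\,dy\le C|F|\quad\mbox{for all compact }F\subseteq\Omega,
\end{equation}
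where $|F|$ is the volume. Let $K=M_\beta$ and $k\ge1$. By (\ref{thicken}), we may take for $F$ the product of a $k$-dimensional disc of any radius $R$ and an orthogonal $(d-k)$-dimensional disc of fixed radius. Restricting $x$ in (\ref{energy}) to the part of $F$ over the concentric disc of radius $R/2$, we find that
$$
\int_{\{z\in\bR^k:\,|z|\le R/2\}}(1+|z|^2)^{-\beta}dz
$$
is bounded in $R$. Hence $\beta>k/2$. Let $K=A_\tau$ and suppose that (S) fails. For some $j$, the domain contains arbitrarily long segments on which $x_j$ is constant. By (\ref{thicken}), it contains compact sets $F$ of arbitrarily large volume on which $x_j$ varies by at most $a$. Since $A_\tau\ge e^{-a^2/\tau}$ on $F\times F$, this contradicts (\ref{energy}).

For the converse, put $\Omega':=\Omega+U(0,1)$. Let $K^\sharp:=M_\beta$ if $K=M_\beta$, and $K^\sharp:=A_{2\tau}$ if $K=A_\tau$. We claim that
\begin{equation}\label{schur}
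\sup_x\int_{\Omega'}K^\sharp(x,y)\,dy<+\infty.
\end{equation}
For $A_{2\tau}$ this follows from (S) and Fubini's theorem. For $M_\beta$ we use John's theorem \cite{John}, by which a convex body contains an ellipsoid with at least $d^{-d}$ times its volume. An ellipsoid in the closure of $\Omega'\cap U(x,R)$ has semi-axes at most $R$. By the definition of $k$, all but the $k$ largest are bounded by a constant. So $|\Omega'\cap U(x,R)|\le CR^k$ for $R\ge1$, and (\ref{schur}) follows from $2\beta>k$ by summing over dyadic shells.

The spectral measure $\mu$ of $K$ has moments of all orders. Each $f\in\cH_K(\bR^d)$ has the form $f(x)=\int e^{i(x,\xi)}g(\xi)d\mu(\xi)$ with $g\in L^2_\mu$. For every multi-index $\alpha$ we have $|\partial_x^\alpha\partial_y^\alpha K|\le C_\alpha K^\sharp$. For continuous $\varphi$ with compact support in $\Omega'$, the Cauchy-Schwarz inequality and Schur's test with (\ref{schur}) give
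$$
\Bigl|\int\varphi\,\partial^\alpha f\,dx\Bigr|^2\le\|g\|_{L^2_\mu}^2\iint\partial_x^\alpha\partial_y^\alpha K(x,y)\varphi(x)\overline{\varphi(y)}\,dx\,dy\le C_\alpha\|g\|_{L^2_\mu}^2\|\varphi\|_{L^2}^2.
$$
Thus all derivatives of $f$ belong to $L^2(\Omega')$. Mollifying the characteristic function of $\Omega+U(0,\frac12)$ gives a function $\chi$ that equals $1$ on $\Omega$, is supported in $\Omega'$, and has bounded derivatives of each order. Then $\chi f$ belongs to every Sobolev space $H^N(\bR^d)$. The density of $G$ is at least $c(1+|\xi|^2)^{-N}$ for some $N$, so $\chi f\in\cH_G(\bR^d)$. Hence $f|_\Omega\in\cH_G(\Omega)$.
\end{proof}

\item The column of $B_p$ is as stated.

\begin{proof}
By (\ref{Wp}), $\cH_{B_p}(\Omega)\subseteq\cH_{Z_p}(\Omega)$. So (iii), (iv) and (v) give the negative entry and the necessity of all listed conditions. Each set of conditions implies (C), and then $\cH_{B_p}(\Omega)=\cH_{Z_p}(\Omega)$ by (iv). Sufficiency follows from Lemma \ref{global} for $G_\gamma$ and $E_{\sigma_1}$, and from (v) for $M_\beta$ and $A_\tau$.
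\end{proof}
\end{enumerate}

For $\Omega=\bR^d$ we have $k=d$, and both (C) and (S) fail. This gives back the table of \cite{ZZ}, with the correction noted above. For $d=1$ we have $A_\tau=G_\tau$ and the two exponential families coincide; the entries among $B_p,G_\gamma,E_{\sigma_1},M_\beta$ remain valid with the same proofs. For bounded sets, convexity is not needed.

\begin{coro}
Let $d\ge2$, and let $X\subseteq\bR^d$ be bounded with nonempty interior. Then the table of Theorem \ref{table} holds on $X$, with $k=0$ and with (C) and (S) regarded as true.
\end{coro}
\begin{proof}
The set $X$ contains one open ball and lies in another, and the table is the same for both balls.
\end{proof}

\end{document}
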